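# A Short Proof of Tardos' Theorem for Linear Programming Problems with Real Number Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ho and Tunçel showed that linear programming problems with real data can be solved exactly by repeated calls to a conventional interior-point method, in a number of arithmetic operations governed by the constraint matrix alone. We give a short proof of their theorem. First, we show that a solver with small errors on both the primal and the dual side can be made exact on the primal side. Then, we apply the same lemma to the dual. The lemma rests on Carathéodory's reduction and uses no proximity theorem. For a full row rank matrix $A$ with $n$ columns, $O(n^2)$ calls suffice when an upper bound on the condition measure $\bar\chi(A)$ is known. When none is known, a path-following method with the usual $\sqrt n$ rate needs $O(n^{3.5}\log(2\bar\chi(A)))$ iterations in total. All bounds refer to exact real arithmetic.

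**Keywords:** linear programming, real number model, condition measures, interior-point methods

**AMS Subject Classification:** 90C05, 90C60, 90C51

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have rank $m\ge1$, and let $b\in\mathbb R^m$ and $c\in\mathbb R^n$. We consider the linear programming (LP) problems

$$(P):\ \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D):\ \max\{b^Ty: A^Ty+s=c,\ s\ge 0\}.$$

To *solve* the pair is to return, for each problem, a feasible solution or a Farkas certificate of infeasibility. If both problems are feasible, the two solutions must be optimal. We count the operations $+,-,\times,\div$ and comparisons on real numbers. Let $\Delta(A)$ and $\delta(A)$ be the largest and the smallest absolute value of a nonzero subdeterminant of $A$. The measure $\bar\chi(A)$, defined in Section 2, is at most $n\Delta(A)/\delta(A)$.

For integer data, Tardos [11] bounded the number of operations by a polynomial in the size of $A$ alone. Vavasis and Ye [13] obtained a bound polynomial in $n$ and $\log\bar\chi(A)$ for real data, using a specially designed interior-point method. Ho and Tunçel [9] then showed that Tardos' scheme itself extends to real data. Their result has two forms.

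- Given an efficient solver for problems whose vectors $b$ and $c$ have entries in $\{-1,0,1\}$, the pair can be solved in $\mathrm{poly}(n,\log(\Delta(A)/\delta(A)))$ operations [9, Theorem 7.8].
- The pair can be solved with $O(n^2)$ calls to a conventional interior-point method on the homogeneous self-dual formulation, in $\mathrm{poly}(n,|\log\delta_\delta(A)|,\log(\Delta(A)/\delta(A)))$ operations [9, Theorem 7.9]. Here $\delta_\delta(A)$ is a further measure of $A$, and the calls are counted for one guess of $\Delta(A)/\delta(A)$.

The work closest to ours is that of Dadush, Natura and Végh [4]; see also the survey [5]. They obtain dependence on $\bar\chi(A)$ alone from $O(mn)$ calls to an approximate solver. Their proof develops Hoffman-type proximity theorems and an extended system that keeps approximate solutions close to prescribed points. It then gives one algorithm for feasibility and another, with two nested loops, for optimization. Other routes to such bounds use specialized interior-point steps [1, 2] or circuit augmentation [3]. Recently, Li, Tang and Fang [10] presented a strongly polynomial LP algorithm, improving one that they credit to OpenAI. That result would subsume the operation bounds above, but its proof is far longer, and it is not a scheme for conventional interior-point methods.

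We prove both forms of the theorem of Ho and Tunçel, with all measures replaced by $\bar\chi(A)$. The proof turns on one statement, Lemma 4.1: *with $n$ calls, a solver's small primal error can be removed, at the cost of multiplying its dual error by a bounded factor.* If there is no dual error, none is created. The setting is symmetric, so applying the lemma once to each side gives an exact solver. We need no proximity theorem, no circuit decomposition, no rounding to integers and no separate feasibility algorithm. The price of this simplicity is that we ask the subroutine for higher accuracy than [4] does.

Several ingredients are borrowed. Removing variables that are large in an approximate solution is Tardos' idea, and a nested use of one procedure on the primal and the dual appears in the proof of [9, Theorem 7.9]. From [4] we take the subspace formulation, the choice of the perturbation after the solver has answered, the pattern of projecting and lifting, and the intermediate goal of exactness on one side. Splitting the coordinates at a large gap comes from the layers of [13]. Our contribution is Lemma 4.1 and its proof, in which Carathéodory's reduction does the work of the proximity theorems.

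Section 2 contains two elementary facts about $\bar\chi$. Section 3 defines approximate solutions and shows that both subroutines of [9] produce them. Section 4 contains the lemma and the main theorem. Besides linear algebra and LP duality, the proof relies only on the standard convergence rate of path-following methods, stated in Subsection 3.1.

## 2 The Condition Measure $\bar\chi$ and Basic Solutions

Norms and distances are Euclidean unless marked otherwise, and $e$ is the vector of ones. A *basis* of $A$ is a set $B$ of $m$ column indices with $A_B$ nonsingular. We define

$$\bar\chi(A):=\max\{\|A_B^{-1}A\|: B\text{ is a basis of }A\}.$$

This agrees with the usual definition by weighted projections [12, 13]. By Cramer's rule, no entry of $A_B^{-1}A$ exceeds $\Delta(A)/\delta(A)$ in absolute value. Hence

$$\bar\chi(A)\le n\,\Delta(A)/\delta(A).\tag{1}$$

A *tableau* of a subspace $W\subseteq\mathbb R^n$ is a matrix $T$, with rows and columns indexed by a partition $(B,N)$ of the coordinates, such that $W=\{x: x_B+Tx_N=0\}$. The tableaux of the null space $\mathcal N(A)$ are the matrices $A_B^{-1}A_N$. Therefore $\bar\chi(A)=\bar\chi(\mathcal N(A))$, where

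$$\bar\chi(W):=\max\{\sqrt{1+\|T\|^2}: T\text{ is a tableau of }W\},$$

and an empty matrix has norm $0$. For a set $S$ of coordinates, let $W_S:=\{x_S:x\in W\}$. The following facts are known; see [6] for the first, and [5] for an analogue of the second.

**Proposition 2.1** *We have $\bar\chi(W^\perp)=\bar\chi(W)$ and $\bar\chi(W_S)\le\bar\chi(W)$.*

**Proof.** If $T$ is a tableau of $W$, then $W^\perp=\{s:s_N-T^Ts_B=0\}$, so $-T^T$ is a tableau of $W^\perp$. This gives the equality.

Let $T'$ be a tableau of $W_S$ with column set $N'$. The coordinates in $N'$ are linearly independent as functions on $W$. So $N'$ extends to the column set $N$ of a tableau $T$ of $W$. On $W$, each coordinate in $S\setminus N'$ is a linear combination of those in $N'$. It therefore indexes a row of $T$, and that row is the corresponding row of $T'$ padded with zeros. Thus $T'$ is a submatrix of $T$, and $\|T'\|\le\|T\|$. □

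We say that $u'$ *conforms* to $u$ if each $u'_j$ is zero or has the sign of $u_j$.

**Proposition 2.2** *(Carathéodory's reduction) Given $W$ and $u\in\mathbb R^n$, we can compute in $O(n^4)$ operations a vector $u'\in W+u$ that conforms to $u$ and satisfies*

$$\|u'\|\le\bar\chi(W)\,\mathrm{dist}(0,W+u).$$

**Proof.** Suppose that some nonzero $w\in W$ is supported within the support of $u$. Replace $u$ by $u+tw$, where $t$ has the least absolute value that creates a new zero entry. No sign is reversed. After at most $n$ such steps we reach a vector $u'$ for which no such $w$ exists.

Write $W=\mathcal N(A)$ with $A$ of full row rank. The columns of $A$ on the support of $u'$ are independent, so this support lies in a basis $B$. For every $v\in W+u$ we then have $u'_B=A_B^{-1}Av$, and hence $\|u'\|\le\bar\chi(W)\|v\|$. □

## 3 Approximate Solutions and Solver Subroutines

An *instance* is a pair of affine subspaces

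$$\mathcal P=W+d,\qquad\mathcal D=W^\perp+c,$$

each of which contains a nonnegative vector. A *complementary pair* is a pair $x,s\ge0$ with $x^Ts=0$. Take $W=\mathcal N(A)$ and $Ad=b$. Then the instances are the pairs $(P)$, $(D)$ with both problems feasible. By LP duality, optimal solutions exist, and they are exactly the complementary pairs in $\mathcal P\times\mathcal D$. We store $W$ as the null space of a full row rank matrix. Gaussian elimination then gives $W^\perp$, $W_S$, nearest points and squared distances in $O(n^3)$ operations.

Write $|\mathcal P|:=\mathrm{dist}(0,\mathcal P)$ and $|\mathcal D|:=\mathrm{dist}(0,\mathcal D)$.

**Definition 3.1** *An $(\varepsilon,\eta)$-solution of an instance is a complementary pair $(x,s)$ with*

$$\mathrm{dist}(x,\mathcal P)\le\varepsilon|\mathcal P|,\qquad\mathrm{dist}(s,\mathcal D)\le\eta|\mathcal D|.$$

*Fix $n\geq 1$ and $K\ge1$. An $(\varepsilon,\eta)$-solver is a procedure that returns an $(\varepsilon,\eta)$-solution of every instance with at most $n$ variables and $\bar\chi(W)\le K$.*

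Thus a $(0,0)$-solver is exact. By Proposition 2.1, exchanging $\mathcal P$ and $\mathcal D$ turns an $(\varepsilon,\eta)$-solver into an $(\eta,\varepsilon)$-solver.

We now build two $(\varepsilon,\varepsilon)$-solvers, for $0<\varepsilon\le1$. Our bounds increase with $n$, so we may assume that the instance has exactly $n$ variables. Let $d$ and $c$ be the points of least norm in $\mathcal P$ and $\mathcal D$. Definition 3.1 respects separate positive scalings of $\mathcal P$ and $\mathcal D$. So we may assume that each of $d$ and $c$ is zero or has $1$-norm one. It now suffices to find a complementary pair with

$$\mathrm{dist}(x,\mathcal P)\le\varepsilon/\sqrt n,\qquad\mathrm{dist}(s,\mathcal D)\le\varepsilon/\sqrt n.\tag{2}$$

Indeed, if $d\ne0$ then $|\mathcal P|\ge1/\sqrt n$, and if $d=0$ we replace $x$ by $0\in\mathcal P$. The same applies to $c$ and $s$. In the rest of this section, $W=\mathcal N(A)$ and $b=Ad$.

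### 3.1 The Interior-Point Subroutine

The homogeneous self-dual problem of Ye, Todd and Mizuno [15] minimizes $(n+1)\theta$ subject to $x,s,\tau,\psi\ge0$ and

$$\begin{pmatrix}0&A&-b&b-Ae\\-A^T&0&c&e-c\\ b^T&-c^T&0&e^Tc+1\\(Ae-b)^T&(c-e)^T&-(e^Tc+1)&0\end{pmatrix}\begin{pmatrix}y\\x\\\tau\\\theta\end{pmatrix}=\begin{pmatrix}0\\s\\\psi\\-(n+1)\end{pmatrix}.\tag{3}$$

The matrix is skew-symmetric, so any two feasible points satisfy

$$x^Ts'+s^Tx'+\tau\psi'+\psi\tau'=(n+1)(\theta+\theta').\tag{4}$$

In particular, $x^Ts+\tau\psi=(n+1)\theta$.

Start an interior-point method at the feasible point $y=0$, $x=s=e$, $\tau=\psi=\theta=1$. We call the method *conventional* if it has the following two properties for all data.

1. Its iterates are feasible, have $\theta>0$, and satisfy $x_js_j\ge\gamma\theta$ for all $j$ and $\tau\psi\ge\gamma\theta$. Here $\gamma\in(0,1]$ is a constant.
2. For $0<\zeta\le1/2$, it reaches $\theta\le\zeta$ within $O(\sqrt n\log(1/\zeta))$ iterations, each taking $O(n^3)$ operations.

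The standard short-step path-following method is conventional; see [14, 15]. The formulation, the starting point and the centrality condition are those of [9, Subsection 5.1], and Property 2 is the convergence rate behind the iteration bound assumed there. Unlike [9], we do not run the method to an exact solution. This is why $\delta_\delta(A)$ disappears.

**Proposition 3.2** *One run of a conventional method, with $O(\sqrt n\log(2nK/\varepsilon))$ iterations and $O(n^3)$ further operations, gives an $(\varepsilon,\varepsilon)$-solver.*

**Proof.** We first bound $\tau$ from below, by an argument in the style of Güler and Ye [7]. Let $(x^*,y^*,s^*)$ be optimal for the instance. By Propositions 2.1 and 2.2, we may assume that $\|x^*\|,\|s^*\|\le K$. Then

$$R:=1+e^Tx^*+e^Ts^*\le3\sqrt nK.$$

Substitution shows that $(y',x',\tau',\theta',s',\psi'):=\frac{n+1}{R}(y^*,x^*,1,0,s^*,0)$ satisfies (3). By (4), every iterate has $\psi\le R\theta$. Property 1 then gives $\tau\ge\gamma/R$.

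Stop when $\theta\le(\gamma\varepsilon/12K)^2/n^3$. The first two block rows of (3) say that

$$x-\theta(e-d)\in\tau\mathcal P,\qquad s-\theta(e-c)\in\tau\mathcal D,$$

and both subtracted vectors have norm at most $2\sqrt n\,\theta\le 2\sqrt{n\theta}$. For each $j$, set the smaller of $x_j$ and $s_j$ to zero. This moves each of $x$ and $s$ by at most $\sqrt{x^Ts}\le2\sqrt{n\theta}$. After division by $\tau$, we have a complementary pair whose distances to $\mathcal P$ and $\mathcal D$ are at most

$$4\sqrt{n\theta}/\tau\le12nK\sqrt\theta/\gamma\le\varepsilon/\sqrt n.$$

This is (2). □

### 3.2 A Subroutine for Data in $\{-1,0,1\}$

This subsection is needed only for the first form of the theorem. A *unit-data solver* finds an optimal solution of $\max\{b^Ty:A^Ty\le c\}$, when one exists, in $\mathrm{poly}(n,\log\bar\chi(A))$ operations. It is required to do so whenever $A$ has full row rank and all entries of $b$ and $c$ lie in $\{-1,0,1\}$. Assumption 2 of [9] postulates such a solver, and the scaling below follows [9, Subsection 7.1].

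**Proposition 3.3** *Two calls to a unit-data solver give an $(\varepsilon,\varepsilon)$-solver that takes $\mathrm{poly}(n,\log(K/\varepsilon))$ operations.*

**Proof.** Let $\alpha:=\varepsilon/(2n)$. In $d$ and $c$, replace every entry of absolute value less than $\alpha$ by $\alpha$, and call the results $d'$ and $c'$. Since $d'\ge d$ and $c'\ge c$, the pair $(W+d',W^\perp+c')$ is an instance. Each of the two vectors has moved by at most $2\alpha\sqrt n=\varepsilon/\sqrt n$. So any optimal pair of the new instance satisfies (2).

Let $C$ be diagonal with entries $1/|c'_j|\in[1,1/\alpha]$. Let $E$ be a positive diagonal matrix such that $EAd'$ has entries in $\{-1,0,1\}$. With $y=Ew$, the new dual problem becomes

$$\max\{(EAd')^Tw:(EAC)^Tw\le Cc'\}.$$

Both of its vectors have entries in $\{-1,0,1\}$. Also $(EAC)_B^{-1}EAC=C_{BB}^{-1}A_B^{-1}AC$ for every basis $B$, so $\bar\chi(EAC)\le K/\alpha$. Hence one call gives an optimal $s=c'-A^Ty$. (If $A$ has no rows, then $s=c'$.) Exchanging the two sides, a second call gives an optimal $x$. □

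## 4 Tardos' Theorem

### 4.1 Removing the Error on One Side

Fix $n$ and $K$ as in Definition 3.1, and put $M:=2K$.

**Lemma 4.1** *Let $0\le\eta\le1$. From an $(M^{-n},\eta)$-solver we obtain a $(0,M^n\eta)$-solver that makes at most $n$ calls to it and takes $O(n^5)$ further operations.*

**Proof.** We show by induction on the number $r\le n$ of variables that $r$ calls give a $(0,(M^r-1)\eta)$-solution. The case $r=0$ is trivial. For $r\ge1$, call the solver to get $(x,s)$. If $x\in\mathcal P$, return this pair. So assume that $x\notin\mathcal P$.

*Step 1: find a gap.* Order the coordinates so that $x_1\ge\dots\ge x_r$. For $0\le k\le r$, let

$$x^{(k)}:=(x_1,\dots,x_k,0,\dots,0),\qquad g_k:=\mathrm{dist}(x^{(k)},\mathcal P).$$

Then $g_0=|\mathcal P|$ and $0<g_r\le M^{-r}g_0$. We claim that some $k\ge1$ satisfies

$$x_k\ge Kg_k.\tag{5}$$

Otherwise, $g_{k-1}\le g_k+x_k<Mg_k$ for every $k\geq 1$, which gives the contradiction $g_0<M^rg_r$.

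Fix such a $k$, found by comparing squares. We have $x_k>0$, since $x_k=0$ would give $g_k=g_r>0$ and violate (5). By complementarity, $s_1=\dots=s_k=0$.

*Step 2: drop the large coordinates.* Let $S:=\{k+1,\dots,r\}$, and define

$$\mathcal P':=\{z_S:z\in\mathcal P\},\qquad\mathcal D':=\{v\in\mathbb R^S:(0,v)\in W^\perp+s\}.$$

Then $\mathcal P'$ is a translate of $W_S$, and $\mathcal D'=(W_S)^\perp+s_S$. The first contains a nonnegative vector because $\mathcal P$ does, and the second contains $s_S\ge0$. So $(\mathcal P',\mathcal D')$ is an instance, and $\bar\chi(W_S)\le K$ by Proposition 2.1. By induction, at most $r-1$ calls give a complementary pair $(x',s')$ with

$$x'\in\mathcal P',\qquad\mathrm{dist}(s',\mathcal D')\le(M^{r-1}-1)\eta\,|\mathcal D'|.\tag{6}$$

*Step 3: restore them.* Choose $z\in\mathcal P$ with $z_S=x'$, and let $u:=z-x^{(k)}$. Then $u_S=x'$ and $\mathrm{dist}(0,W+u)=g_k$. Proposition 2.2 and (5) give a vector $u'\in W+u$ that conforms to $u$ and has $\|u'\|\le Kg_k\le x_k$. Return

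$$\hat x:=x^{(k)}+u'\in\mathcal P,\qquad\hat s:=(0,s').$$

For $j\le k$, we have $\hat x_j\ge x_j-x_k\ge0$ and $\hat s_j=0$. On $S$, the vector $\hat x_S=u'_S$ conforms to $x'$, so it is nonnegative and orthogonal to $s'$. Thus $(\hat x,\hat s)$ is a complementary pair.

*Step 4: bound the dual error.* The affine subspaces $W^\perp+s$ and $\mathcal D$ are parallel, at distance at most $\eta|\mathcal D|$. Apply Proposition 2.2 to $W^\perp$ and $s$. The resulting point of $W^\perp+s$ vanishes outside $S$, because $s$ does. Hence

$$|\mathcal D'|\le K\,\mathrm{dist}(0,W^\perp+s)\le K(1+\eta)|\mathcal D|\le M|\mathcal D|.$$

Together with (6) and $M\ge2$, this gives

$$\mathrm{dist}(\hat s,\mathcal D)\le\mathrm{dist}(s',\mathcal D')+\eta|\mathcal D|\le\big[(M^{r-1}-1)M+1\big]\eta|\mathcal D|\le(M^r-1)\eta|\mathcal D|.$$

This completes the induction. Each of the at most $n$ levels takes $O(n^4)$ operations besides its call. □

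**Corollary 4.2** *From an $(M^{-2n},M^{-2n})$-solver we obtain an exact solver that makes at most $n^2$ calls to it and takes $O(n^6)$ further operations.*

**Proof.** Lemma 4.1 with $\eta=M^{-2n}$ gives a $(0,M^{-n})$-solver. Exchanging the two sides makes this an $(M^{-n},0)$-solver. Lemma 4.1 with $\eta=0$ now gives a $(0,0)$-solver. □

### 4.2 Main Result

**Theorem 4.3** *Let $A\in\mathbb R^{m\times n}$ have full row rank, and let $b\in\mathbb R^m$ and $c\in\mathbb R^n$ be arbitrary.*

*(i) Fix a conventional interior-point method. Given $K\ge2\bar\chi(A)$, we can solve $(P)$ and $(D)$ with at most $9n^2$ runs of the method, each of $O(n^{1.5}\log K)$ iterations, and $O(n^6)$ further operations. If no such $K$ is given, we can solve them with $O(n^{3.5}\log(2\bar\chi(A)))$ iterations and $O(n^{6.5}\log(2\bar\chi(A)))$ operations in total.*

*(ii) With a unit-data solver as the subroutine instead, we can solve $(P)$ and $(D)$ in $\mathrm{poly}(n,\log\bar\chi(A))$ operations, without being given a bound on $\bar\chi(A)$.*

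**Proof.** Suppose first that $K\ge2\bar\chi(A)$ is given. Corollary 4.2, combined with Proposition 3.2 or 3.3, solves any instance with $\bar\chi(W)\le K$ exactly. We apply it to at most three instances.

The first is the usual Phase I problem

$$\min\{e^Tt:Ax-At=b,\ x\ge0,\ t\ge0\}.$$

It is feasible because $A$ has full row rank, and $y=0$ is feasible for its dual. The bases of $[A|-A]$ are those of $A$ up to the signs of the columns, so $\bar\chi([A|-A])=\sqrt2\,\bar\chi(A)\le K$. If the optimal $t$ is zero, then $x$ is feasible for $(P)$. Otherwise, the optimal dual solution has $A^Ty\le0$ and $b^Ty>0$, and certifies that $(P)$ is infeasible.

For the second instance, take a full row rank matrix $H$ with $\mathcal N(H)=\mathcal N(A)^\perp$. Feasibility of $(D)$ means that $Hs=Hc$ for some $s\ge0$, which is trivial if $m=n$. Otherwise $\bar\chi(H)=\bar\chi(A)$, and we treat this system in the same way. We obtain either a feasible $s$ or a vector $w$ with $H^Tw\le0$ and $(Hc)^Tw>0$. In the latter case, $v:=-H^Tw$ satisfies $v\ge0$, $Av=0$ and $c^Tv<0$, and certifies that $(D)$ is infeasible.

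If both problems are feasible, they form the third instance. Altogether we make at most $2(2n)^2+n^2=9n^2$ calls to an $(\varepsilon,\varepsilon)$-solver, with $\log(1/\varepsilon)=O(n\log K)$. By Proposition 3.2, each call takes $O(n^{1.5}\log K)$ iterations. By Proposition 3.3, each call can instead be made in $\mathrm{poly}(n,\log K)$ operations with a unit-data solver.

If no bound is given, we try $K=2,4,16,\dots$, squaring each time, as in [13]. We abandon a guess if a step cannot be carried out, if the run exceeds the bounds just proved for that $K$, or if its output is wrong. The output is checked directly, by testing feasibility, complementarity and the Farkas inequalities. The first guess with $K\ge2\bar\chi(A)$ succeeds, and it is at most $(2\bar\chi(A))^2$. Since $\log K$ doubles at each step, its sum over all guesses is $O(\log(2\bar\chi(A)))$. The remaining bounds follow. □

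### 4.3 Comparison of the Complexity Bounds

By (1), both parts of Theorem 4.3 give $\mathrm{poly}(n,\log(\Delta(A)/\delta(A)))$ operations. Thus part (ii) yields Theorem 7.8 of [9], and part (i) yields Theorem 7.9 with the dependence on $\delta_\delta(A)$ removed. As in [9], the count of $O(n^2)$ calls refers to one guess. The sparser guesses used there, which square $\log K$, work here too and keep the operation count polynomial.

With our guesses, the total number of iterations is

$$O\left(n^{3.5}\left(\log\frac{\Delta(A)}{\delta(A)}+\log (2n)\right)\right).$$

The interior-point bound in [9, Subsection 7.4] has, in addition, a term $n^{2.5}|\log\delta_\delta(A)|$ and a factor for the number of guesses. We do not improve on the running time of [4], which needs accuracy $(n\bar\chi(A))^{-O(1)}$ where we ask for $(2\bar\chi(A))^{-O(n)}$.

If $A$ is integral, then $\delta(A)\ge1$, and $\log\Delta(A)$ is polynomial in the size of $A$. So Theorem 4.3 contains the operation count in Tardos' theorem. We make no claim about the bit lengths of intermediate numbers.
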